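# Tight Cut and One-Step Offloading Bounds for Service Chains in Duplex Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative edge computing (CEC), the tasks of a service chain may be spread over many nodes, and each task may change the packet size. We ask how far such a network can differ from two-party offloading. We assume that links have equal capacity in both directions and that task workloads do not depend on the node. Topology, CPU capacities, chain length and packet sizes are arbitrary. Merging each side of a cut into one node gives an upper bound on throughput. For one application whose results return to its only source, we prove that the best such bound is at most $\gamma=3.591\ldots$ times the throughput, where $\gamma\ln\gamma=\gamma+1$. The factor is $e$ if the result is the smallest packet of the chain. Both constants are optimal. For any number of applications with one common source and one common destination, the factor is at most $2e+1$. We then give an algorithm that converts any strategy, with any sources and destinations, into one-step offloading jobs issued by the sources and destinations. For symmetric convex link costs, making the links $\gamma$ times faster fully compensates for this restriction. No smaller speedup always suffices.

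## I. Introduction

Mobile devices increasingly run jobs, such as DNN inference, that exceed their own computing power. The simplest remedy involves two parties: the device performs part of the job and ships an intermediate result to one server [2]. Collaborative edge computing (CEC) goes further and lets all nodes of a multi-hop network share the work.

Delay-optimal routing and offloading in CEC was solved for one-step jobs in [3]. Zhang and Yeh [1] extended the solution to *service chains*, in which a packet undergoes a sequence of tasks and may move from server to server between them. Their algorithm must be started from a strategy of finite cost, and it keeps forwarding variables for every stage at every node.

The capacity of computing networks has been studied from several directions. Zhang et al. [4] gave a throughput-optimal policy for service chains, and Charikar et al. [5] computed maximum processed flows by linear programming. Sallam et al. [6] expressed the maximum flow through one prescribed node of an undirected graph in terms of ordinary maximum flows. Cut bounds for function computation appear in [7], [8], but there computation is free. The closest result is due to Zhang, Lee and Modiano [9]. They proved a tight factor of 2 between the maximum flow and the cheapest set of links and CPUs whose removal stops it. Their theorem allows directed networks, but treats one task that preserves packet size.

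To our knowledge, two basic questions on long, size-changing chains have not been addressed. First, how precisely do two-party problems, one for each cut, determine whether a requester has a finite-cost strategy? Second, how much is gained by forwarding intermediate results between servers, rather than issuing one-step jobs in sequence? The difficulty is that the traffic across a cut depends on how much computation can be done behind it, and different cuts favor different split points.

This paper shows that both questions have the same worst-case answer. We replace the chain by the convex envelope of its size–work curve, and split it where the size crosses a randomly shifted geometric sequence. Such random shifts are a known device. They produce the constant $e$ in online bidding [10] and the constant $3.591$ in the minimum latency problem [11]. We also use the standard sweep over balls of a dual metric [12] and lexicographically optimal flows [13], [14].

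Our contributions, for duplex links and node-independent workloads, are as follows:

- For one application with a single source that is also its destination, we show that the worst-case flow–cut gap is exactly $\gamma$. It is exactly $e$ for chains whose result is their smallest packet.
- We bound the gap by $2e+1$ for any number of applications sharing one source and one destination, and show that it is unbounded with many sources.
- For arbitrary sources and destinations and symmetric convex link costs, we show that $\gamma$ is exactly the worst-case link speedup that one-step offloading needs to match the optimal cost.
- We show that one fixed set of tunnels, computed without knowing the chain, attains the guarantees $\gamma$ and $e$ in the first item.

Section II gives the model, Section III the cut conditions, and Section IV the algorithm. Section V presents the worst-case networks. All proofs are in the Appendix.

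## II. Problem Formulation

We use the flow-level model of [1]. The network is a strongly connected directed graph $\mathcal G=(\mathcal V,\mathcal E)$. Link $(i,j)$ has capacity $\mu_{ij}>0$. Node $i$ has CPU capacity $s_i\ge0$, and at least one $s_i$ is positive.

Each of finitely many applications $a$ has a destination $d_a$, input rates $r_i(a)$, and a chain of $K\ge1$ tasks with positive workloads. A packet that has finished $k$ tasks is of *stage* $k$ and has size $L_k>0$. We omit the index $a$ when discussing one chain. A chain is *reducing* if $L_K=\min_kL_k$. A classifier, for example, is reducing even if its early layers enlarge the data.

A *route* is a finite sequence of link traversals and task executions that takes a stage-0 packet at a source to a stage-$K$ packet at the destination. A *flow* divides each input rate among finitely many routes. It induces link loads $F_{ij}$ (bit/sec) and CPU loads $G_i$ (work/sec), and has cost

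$$D=\sum_{(i,j)\in\mathcal E}D_{ij}(F_{ij})+\sum_{i\in\mathcal V}C_i(G_i),\tag{1}$$

where $D_{ij}$ and $C_i$ are increasing and convex. Every loop-free strategy of [1] induces a flow. Conversely, cancelling cycles within each stage turns a flow into such a strategy without raising any load.

The *throughput* $\lambda^*$ is the largest $\lambda$ for which the rates $\lambda r_i(a)$ can be carried with $F\le\mu$ and $G\le s$. For the queueing costs $F_{ij}/(\mu_{ij}-F_{ij})$ and $G_i/(s_i-G_i)$, a finite-cost strategy exists exactly when $\lambda^*>1$. We use three assumptions.

- **(A1) Duplex links.** Every link $(i,j)$ has a reverse link, and $\mu_{ji}=\mu_{ij}$.
- **(A2) Node-independent workloads.** A task needs the same amount of work at every node. Nodes may still differ in speed through $s_i$.
- **(A3) One source.** All input enters at a single node $o$, at rates $r_a$.

Under (A2), let $X_k$ be the total work of the first $k$ tasks, and let $W=X_K$.

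For $U\subseteq\mathcal V$, write $\mu(U)=\sum_{i\in U,j\notin U}\mu_{ij}$ and $s(U)=\sum_{i\in U}s_i$. Let $\lambda(U)$ be the throughput when nodes on the same side of the cut communicate without limit. Under (A2), this is a two-node offloading problem. The *cut bound* is

$$\lambda_{\rm cut}=\min_{U\subseteq\mathcal V}\lambda(U)\ \ge\ \lambda^*.$$

A route is *orchestrated* if the packet visits its source or its destination between any two consecutive tasks executed at different nodes. Such a route is a sequence of one-step jobs, each running a block of tasks at one node. A flow is orchestrated if all its routes are.

| Symbol | Meaning |
|---|---|
| $\mu_{ij}$; $s_i$ | Link capacity; CPU capacity |
| $F_{ij}$; $G_i$ | Link load; CPU load |
| $L_k$; $X_k$; $W$ | Size of stage $k$; work up to stage $k$; total work |
| $\lambda^*$; $\lambda_{\rm cut}$ | Throughput; cut bound |
| $\gamma$ | Root of $\gamma\ln\gamma=\gamma+1$ |

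*Table I: Main notation.*

## III. Cut Conditions

We first derive a necessary condition from each cut, and show that cuts can be arbitrarily misleading if any of our assumptions fails. We then show that the condition is sufficient up to a constant link speedup.

Let $\hat L:[0,W]\to(0,\infty)$ be the lower convex envelope of the points $(X_k,L_k)$. Its minimum is $L_{\min}=\min_kL_k$, and its maximum is $\Lambda=\max\{L_0,L_K\}$. For $z\ge L_{\min}$, define the interval

$$I(z)=\{x\in[0,W]:\hat L(x)\le z\}.$$

Its length $|I(z)|$ is concave and piecewise linear in $z$, and equals $W$ for $z\ge\Lambda$. Let $z_0\in[L_{\min},\Lambda]$ maximize $|I(z)|/z$, and set

$$\Omega(z)=\begin{cases}z\,|I(z_0)|/z_0,&0\le z\le z_0,\\ |I(z)|,&z\ge z_0.\end{cases}$$

Then $\Omega$ is concave, $\Omega(0)=0$, and $\Omega(z)\ge|I(z)|$. It describes how much work per packet can be exported using $z$ bits per packet in each direction.

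Let $\rho$ be the right derivative of $\Omega$. Since $\rho$ is nonincreasing, for $\sigma\ge0$ we have

$$A(\sigma):=\min_{z\ge0}\big[z+\sigma(W-\Omega(z))\big]=\int_0^\Lambda\min\{1,\sigma\rho(z)\}\,dz.\tag{2}$$

We write $A_a$ for the function (2) of application $a$.

**Lemma 1 (Necessary condition).** *Assume (A1)–(A3) and $d_a=o$ for all $a$. Suppose there is one application, or all applications are reducing. Then for all $U\ni o$ and $\sigma\ge0$,*

$$\mu(U)+\sigma s(U)\ \ge\ \lambda(U)\sum_ar_aA_a(\sigma).$$

**Proposition 1.** *If any one of (A1), (A2), (A3) is dropped, then $\lambda_{\rm cut}/\lambda^*$ is unbounded, even for one application.*

Even under all three assumptions, two tasks suffice to create a gap. Let $o$ have no CPU and be joined by unit links to nodes 1 and 2, with $s_1=M+1$ and $s_2=1$. Take rate 1, sizes $(2,1,1)$, workloads $(1,M)$ and destination $o$. Every cut supports rate 1. In particular, $U=\{o\}$ ships the raw data, and $U=\{o,2\}$ ships stage 1.

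In the actual network, node 2 can run the second task at rate at most $1/M$. Let $x_i$ be the rate of the remaining packets whose first task runs at node $i$. The two outgoing links give $2x_2\le1$ and $2x_1+x_2\le1$. Hence $\lambda^*\le3/4+1/M$. The next theorem shows that such losses stay bounded as the chain grows.

**Theorem 1 (Sufficient condition).** *Assume (A1)–(A3) and $d_a=o$ for all $a$. Suppose that*

$$\mu(U)+\sigma s(U)\ \ge\ \sum_ar_aA_a(\sigma)\qquad\text{for all }U\ni o,\ \sigma\ge0.\tag{3}$$

*Then the rates $r_a$ can be carried with $F\le\gamma\mu$ and $G\le s$. The factor $\gamma$ can be replaced by $e$ if all applications are reducing, and by $1$ if each has a single task.*

The CPUs need no speedup in Theorem 1. Combining the two conditions gives an approximate max-flow min-cut theorem.

**Theorem 2 (Flow–cut gap).** *Under (A1)–(A3), the ratio $\lambda_{\rm cut}/\lambda^*$ is at most*

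- *(a) $\gamma$, for one application with destination $o$;*
- *(b) $e$, for any number of reducing applications with destination $o$;*
- *(c) $e+1$, for any number of reducing applications with arbitrary destinations;*
- *(d) $2e+1$, for any number of applications with a common destination.*

Section V shows that (a) and (b) are tight. We do not claim this for (c) or (d).

## IV. One-Step Offloading Algorithm

We now convert an arbitrary flow into an orchestrated one. The conversion needs (A1) and (A2), but not (A3). It rests on two constructions, which are also used to prove Theorem 1.

**Fractional stages.** We may let a packet move after any amount of work $x\in[0,W]$, and charge it size $\hat L(x)$. To realize this, draw one uniform $\xi\in[0,1)$ per packet. If $x\in[X_k,X_l]$, where $k<l$ index consecutive vertices of the envelope, use stage $l$ when $\xi<(x-X_k)/(X_l-X_k)$ and stage $k$ otherwise.

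The chosen stage is nondecreasing in $x$. Its expected cumulative work is $x$, and its expected size is $\hat L(x)$. Thus the loads of a fractional route are the average loads of ordinary routes. The rounding also preserves orchestration.

**Shells.** Fix a base $\beta>1$ and a floor $z^*\ge L_{\min}$. Draw a uniform $\theta\in[0,1)$, and set $y_g=\beta^{g+\theta}$ for $g\in\mathbb Z$. For every measurable $f\ge0$, a change of variable gives

$$\mathbb E\sum_gy_gf(y_g)=\frac1{\ln\beta}\int_0^\infty f(z)\,dz.\tag{4}$$

Almost surely there is an index $g_0$ with $y_{g_0-1}<z^*<y_{g_0}$. Shell $g_0$ is the *central block* $I(y_{g_0})$. For $g>g_0$, shell $g$ is $I(y_g)\setminus I(y_{g-1})$. It consists of a *left block* and a *right block*, and we discard those that are empty. The finitely many blocks partition $[0,W]$, and their endpoint sizes are bounded as follows.

| Block | Size at its start | Size at its end |
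|---|---|---|
| Left block of shell $g$ | $\le y_g$ | $\le y_{g-1}$ |
| Central block | $\le y_{g_0}$ | $\le y_{g_0}$ |
| Right block of shell $g$ | $\le y_{g-1}$ | $\le y_g$ |

*Table II: Packet sizes at the ends of a block.*

**Algorithm 1 (Shell Splitting).** For each packet:

1. Draw its route from the given flow. Let $v_0,\dots,v_n$ be the route's walk from source to destination.
2. Draw shells with base $\gamma$ and floor $L_{\min}$.
3. For each block $J$, pick a uniform point of $J$. Let $h(J)$ be the position in the walk at which the route performs that point of the work.
4. Run the blocks in increasing order, each entirely at $v_{h(J)}$:
   - For a left block, follow the walk from $v_0$ to $v_{h(J)}$, and return on the reverse links.
   - For the central block, follow the walk from $v_0$ to $v_{h(J)}$, and continue to $v_n$.
   - For a right block, follow the walk backward from $v_n$ to $v_{h(J)}$, and return to $v_n$.
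5. Round the fractional stages.

**Theorem 3.** *Assume (A1) and (A2), with any applications, sources and destinations. Algorithm 1 converts a flow with loads $(F,G)$ into an orchestrated flow with loads*

$$G'_i=G_i,\qquad \frac{F'_{ij}}{\gamma}\le\frac{\gamma F_{ij}+F_{ji}}{\gamma+1}.\tag{5}$$

*If $D_{ij}=D_{ji}$ for all links, then*

$$\sum_{(i,j)}D_{ij}(F'_{ij}/\gamma)+\sum_iC_i(G'_i)\ \le\ \sum_{(i,j)}D_{ij}(F_{ij})+\sum_iC_i(G_i).$$

For queueing costs, the left side is the cost (1) with link capacities $\gamma\mu_{ij}$. With that speedup, one-step offloading therefore matches the delay optimum of [1].

**Fixed tunnels.** Algorithm 1 starts from a flow that depends on the chain. For a single source, the throughput guarantees can be met with paths chosen in advance.

Suppose an ordinary acyclic flow from $o$ delivers $b_j$ bit/sec to each node $j$ within the capacities $\mu$. Its paths and their reversals use opposite links. They therefore implement a star centered at $o$, with a duplex tunnel of capacity $b_j$ to each $j$.

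**Theorem 4.** *Assume (A1)–(A3). There is such a vector $b$, depending only on the network and on $o$, whose star has throughput at least $\lambda_{\rm cut}/\gamma$ in case (a) of Theorem 2, and at least $\lambda_{\rm cut}/e$ in case (b). Here $\lambda_{\rm cut}$ is the cut bound of the original network.*

Relays then forward by tunnel and keep no per-stage state. When the chain or its rate changes, only the dispatching at $o$ must be recomputed.

## V. Worst-Case Evaluation

We evaluate the constants analytically on two topologies. Fix $N\ge2$, and let $M=N^2$ and $H_N=\sum_{j=1}^N1/j$. Both networks have nodes $o,1,\dots,N$, with $s_o=0$ and $s_j=4M^{-j}$.

- **Star** joins $o$ to every other node. The link to node 1 has capacity 2, and the others have capacity 1.
- **Line** has its nodes in the order $o,N,N-1,\dots,1$. The link between $j$ and its neighbor toward $o$ has capacity $j+1$.

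There is one application, with rate 1 and with source and destination $o$. Its sizes are

$$N+1,\ N,\ \dots,\ 2,\ 1,\ 2,\ \dots,\ N,\ N+1.$$

The two tasks between sizes $j$ and $j+1$ have *index* $j$ and workload $M^{-j}$.

**Theorem 5.** *Star has $\lambda_{\rm cut}\ge1$, and Line has $\lambda^*\ge1$. In either network, after multiplying link capacities by $c$ and CPU capacities by $C$, orchestrated flows carry a rate of at most*

$$c\,\frac{H_N+1}{\gamma\ln(N+1)-1}+\frac{4C}{N}.\tag{6}$$

*For the reducing chain formed by the first $N$ tasks, Star has $\lambda_{\rm cut}\ge1$ and*

$$\lambda^*\le\frac{H_N+1}{e\ln(N+1)}+\frac4N.$$

As $N$ grows, (6) tends to $c/\gamma$. Every route in Star is orchestrated, so the constants in Theorem 2(a) and (b) are optimal.

In Line, take $c<\gamma$ and an input rate strictly between $c/\gamma$ and 1. The original network has finite optimal queueing cost. For large $N$, however, every orchestrated flow overloads the faster network. The speedup in Theorem 3 is thus optimal, even if the CPUs are also accelerated by any fixed factor.

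## VI. Conclusion

We compare service chains with two-party offloading, for duplex links and node-independent workloads. For one application returning to its only source, the worst-case flow–cut gap is $3.591\ldots$, and it is $e$ for reducing chains. For arbitrary sources and destinations and symmetric convex link costs, $3.591\ldots$ is also the worst-case link speedup that replaces server-to-server forwarding. The exact gap in Theorem 2(d) lies between $\gamma$ and $2e+1$ and remains open.

## Appendix

### A. Proof of Lemma 1

Take a flow attaining $\lambda(U)$, and suppose first that there is one application. Let $r=\lambda(U)r_a$, and let $q$ be the fraction of packets that leave $U$. If $q=0$, then $s(U)\ge rW$, and (2) with $z=0$ gives the claim.

Otherwise, among the packets that leave, let $x$ be the mean work completed at the first exit and $x'\ge x$ the mean work completed at the last return. Put $z=\max\{\hat L(x),\hat L(x')\}$. Jensen's inequality and (A1) give $\mu(U)\ge rqz$.

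Since $[x,x']\subseteq I(z)$ and $\Omega$ is concave with $\Omega(0)=0$,

$$q(x'-x)\le q\,\Omega(z)\le\Omega(qz).$$

All work before the first exit or after the last return is done in $U$. Hence $s(U)\ge r(W-\Omega(qz))$, and (2) gives the claim.

Now suppose all chains are reducing. Charge each packet its size at its first exit from $U$, if there is one, plus $\sigma$ times the work done before that exit. The total charge per second is at most $\mu(U)+\sigma s(U)$.

A packet that finishes its chain before leaving pays at least $\sigma W\ge A(\sigma)$. A packet that first leaves at stage $k$ pays $L_k+\sigma X_k$. Because $\hat L$ is nonincreasing, $z=\hat L(X_k)\le L_k$ satisfies $\Omega(z)\ge W-X_k$. This packet therefore also pays at least $A(\sigma)$. ∎

### B. Proof of Proposition 1

*Without (A1).* Let $o$ be the source and destination, with $s_o=0$. Nodes $u,v$ have unit CPUs. Links $(o,u)$ and $(v,o)$ have capacity 1, and their reverses have capacity $\epsilon$. Take one task with unit sizes, workload and rate.

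The cut $\{o\}$ supports rate 1, and every larger set containing $o$ holds a CPU. Thus $\lambda_{\rm cut}\ge1$. Every route uses a link of capacity $\epsilon$, so $\lambda^*\le2\epsilon$.

*Without (A2).* Take a star with three leaves and unit links, sizes and rate. The center is the source and destination and has no CPU. Each leaf has CPU capacity $K$. Task $k$ needs work $M$ at leaf $k\bmod 3$ and work 1 elsewhere.

Every cut has two leaves on one side, and these can run the whole chain at rate 1. Thus $\lambda_{\rm cut}\ge1$. Apart from a rate of at most $3K/M$, packets run at most two consecutive tasks at one leaf, and so enter leaves at least $K/2$ times. Hence $\lambda^*\le6/K+3K/M$.

*Without (A3).* Take the line $1,\dots,2^K$ with link capacities 2 and destination $2^K$, and let $M\ge2^K$. Set $L_k=M^{-k}$ and give task $k$ workload $M^k$, so that $X_k\le2M^k$. A node has *level* $k$ if it is an odd multiple of $2^k$. It then has CPU capacity $4M^{2k}$ and, if $k<K$, input rate $M^k$.

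Given a cut, consider a maximal interval on the side without the destination. It has a unique node of highest level, say $k$, and total input at most $2M^k$. That node can bring all this input to stage $k$, after which the link at the interval's right end can carry it. The destination can do all remaining work. Thus $\lambda_{\rm cut}\ge1$.

In the actual network, nodes of level at most $k$ can run task $k+1$ at total rate at most $2^{K+2}M^{k-1}$. At throughput $\lambda$, each source of level $k$ must therefore send at least $\lambda-2^{K+2}/M$ bit/sec to nodes of higher level, which are at least $2^k$ hops away. There are $2^{K-k-1}$ such sources, and the total link capacity is below $2^{K+2}$. Summing over $0\le k<K$ gives $\lambda^*\le8/K+2^{K+2}/M$.

In the last two examples, let $M\to\infty$ and then $K\to\infty$. ∎

### C. Proof of Theorem 1

Assign prices $\ell_{ij}\ge0$ per bit and $p_j\ge0$ per unit of work. Let $\pi_a$ be the least price of a route for application $a$. The load vectors of flows whose routes have no cycle within a stage form a polytope. By the separating hyperplane theorem, it suffices to prove, for all prices, that

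$$\sum_ar_a\pi_a\ \le\ V:=\gamma\sum_{(i,j)}\mu_{ij}\ell_{ij}+\sum_js_jp_j.\tag{7}$$

*Step 1: Sweeping the cuts.* Let $\delta_j$ be the distance from $o$ to $j$ when edge $\{u,v\}$ has length $\ell_{uv}+\ell_{vu}$. Sending at most $y$ bits in each direction along a shortest path costs at most $y\delta_j$.

Let $P$ be the greatest convex nonincreasing function on $[0,\infty)$ with $P(\gamma\delta_j)\le p_j$ for all $j$. It is piecewise linear and eventually equals $p_{\min}=\min_jp_j$. Each of its vertices, including the one at $0$, is a point $(\gamma\delta_j,p_j)$.

Let $\sigma_t$ be minus the right derivative of $P$ at $t$, and let $U_t=\{j:\gamma\delta_j\le t\}$. By (A1),

$$\int_0^\infty\mu(U_t)\,dt=\gamma\sum_{\{i,j\}}\mu_{ij}|\delta_i-\delta_j|\le\gamma\sum_{(i,j)}\mu_{ij}\ell_{ij}.$$

For the CPUs,

$$\int_0^\infty\sigma_ts(U_t)\,dt=\sum_js_j\big(P(\gamma\delta_j)-p_{\min}\big)\le\sum_js_jp_j-p_{\min}s(\mathcal V).$$

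For small $\sigma$ we have $A_a(\sigma)=\sigma W_a$, so (3) with $U=\mathcal V$ gives $s(\mathcal V)\ge\sum_ar_aW_a$. Integrating (3) over the pairs $(U_t,\sigma_t)$ now yields

$$V\ge\sum_ar_aB_a,\qquad B_a:=\int_0^\infty A_a(\sigma_t)\,dt+p_{\min}W_a.$$

It remains to show $\pi_a\le B_a$. We fix $a$ and drop the index.

*Step 2: Assigning a node to each size.* For $0\le z<\Lambda$, let

$$t(z)=\min\{t\ge0:\rho(z)\sigma_t\le1\}.$$

The function $P$ has a vertex at $t(z)$. Fix one node representing each vertex, and call the node for this vertex $j(z)$. Since $\rho$ is nonincreasing, so is $t(z)$, and hence $p_{j(z)}$ is nondecreasing. Moreover, $j(z)$ is constant on $[0,z_0)$.

Splitting the integral at $t(z)$ gives

$$\int_0^\infty\min\{1,\rho(z)\sigma_t\}\,dt+\rho(z)p_{\min}=t(z)+\rho(z)P(t(z)).$$

Integrate over $z$, using (2) and $\int_0^\Lambda\rho=W$, to obtain

$$B=\gamma\int_0^\Lambda\delta_{j(z)}\,dz+\int_0^\Lambda\rho(z)p_{j(z)}\,dz.\tag{8}$$

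*Step 3: Building a route.* Draw shells with base $\gamma$ and floor $z_0$. Every nonempty shell $g$ has $y_{g-1}<\Lambda$. Run the blocks in increasing order. Each block of shell $g$ is run at node $j(y_{g-1})$, by a round trip from $o$ along a shortest path.

The work in shell $g>g_0$ is $\int_{y_{g-1}}^{y_g}\rho$. The work in the central block is $\int_0^{y_{g_0}}\rho$, and it is done at $j(y_{g_0-1})=j(0)$. Because $p_{j(z)}$ is nondecreasing and $\rho$ vanishes beyond $\Lambda$, the total CPU price is at most the second term of (8).

By Table II, shell $g$ sends at most $y_g+y_{g-1}=(\gamma+1)y_{g-1}$ bits in each direction. By (4), the expected link price is at most

$$(\gamma+1)\,\mathbb E\sum_{g:\,y_g<\Lambda}y_g\delta_{j(y_g)}=\frac{\gamma+1}{\ln\gamma}\int_0^\Lambda\delta_{j(z)}\,dz.$$

This equals the first term of (8). Rounding the fractional stages preserves the expected price, so some ordinary route has price at most $B$. This proves (7).

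*The smaller constants.* For reducing chains, replace $\gamma$ by $e$ in (7), in Steps 1 and 2, and as the base. There are no right blocks, so shell $g$ sends at most $y_g=ey_{g-1}$ bits in each direction. By (4), the expected link price is at most $e\int_0^\Lambda\delta_{j(z)}dz$, as required.

For single tasks, replace $\gamma$ by 1 in (7) and in Steps 1 and 2. Here $z_0=\Lambda$, so $j(z)$ is a single node $j$. One round trip to $j$ costs at most $\Lambda\delta_j+Wp_j=B$. ∎

### D. Proof of Theorem 2

Scale the rates so that $\lambda_{\rm cut}=1$. In cases (a) and (b), Lemma 1 gives (3). Apply Theorem 1 and divide the resulting flow by $\gamma$ or $e$.

For (c) and (d), split each chain at a stage of minimum size into a *head* and a *tail*. In case (c), split at the last stage. Parts with no tasks are omitted.

The heads are reducing. The second argument in Appendix A follows a packet only until it leaves $U$ or finishes the chain under consideration. It therefore proves (3) for the heads. By Theorem 1, they can be run as round trips from $o$ with $F\le e\mu$ and $G\le s$.

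Every packet whose destination is outside $U\ni o$ must cross the cut. Hence

$$\mu(U)\ge\sum_{a:\,d_a\notin U}r_aL_{\min}(a).$$

By the ordinary max-flow min-cut theorem, the outputs of the heads can be moved from $o$ to their destinations with $F\le\mu$. This proves (c).

In case (d), let $d$ be the common destination. By (A1), reversing all routes turns a flow for any cut problem into a flow for the reversed chains, with source $d$. The heads of these chains are the reversed tails. As above, they can be run as round trips from $d$ with $F\le e\mu$ and $G\le s$. Reversing these round trips runs the tails under the same bounds.

Concatenating the three parts gives $F\le(2e+1)\mu$ and $G\le2s$. Divide the flow by $2e+1$. ∎

### E. Proof of Theorem 3

The relations (5) are linear, so it suffices to treat one route. Let hop $h$ go from $v_{h-1}$ to $v_h$, with completed work $x_h$ and packet size $L^{(h)}\ge\hat L(x_h)$. Put $x_0=0$ and $x_{n+1}=W$, so that position $h$ performs the work $[x_h,x_{h+1})$.

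Block $J$ is assigned to position $h$ with probability $|J\cap[x_h,x_{h+1})|/|J|$. The expected work at that position is therefore $x_{h+1}-x_h$. This proves $G'=G$.

Fix a hop $h$ and a shell $g>g_0$. If the trip for the left block uses hop $h$, then $x_h$ is at most the sampled point, and so lies to the left of $I(y_{g-1})$. If the trip for the right block uses it, then $x_h$ lies to the right of $I(y_{g-1})$. At most one of these can occur, and either implies $y_{g-1}<L^{(h)}$. By Table II, such a trip sends at most $y_g$ bits forward on the hop and at most $y_{g-1}$ bits backward.

The central block sends at most $y_{g_0}$ bits forward and none backward. It also satisfies $y_{g_0-1}<L_{\min}\le L^{(h)}$.

Let $Y$ be the sum of all thresholds $y_g$ below $L^{(h)}$. The hop carries at most $\gamma Y$ bits forward and $Y$ bits backward. By (4), $\mathbb EY=L^{(h)}/\ln\gamma$. Summing over hops and routes gives

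$$F'_{ij}\le\frac{\gamma F_{ij}+F_{ji}}{\ln\gamma},$$

which is (5) because $\gamma\ln\gamma=\gamma+1$.

Finally, monotonicity and convexity give

$$D_{ij}(F'_{ij}/\gamma)\le\frac{\gamma D_{ij}(F_{ij})+D_{ij}(F_{ji})}{\gamma+1}.$$

Sum over all links and use $D_{ij}=D_{ji}$. ∎

### F. Proof of Theorem 4

We take $b$ to be the lexicographically optimal vector of [13], [14], constructed as follows. Call $T\subseteq\mathcal V\setminus\{o\}$ *tight* if its current total allocation equals $\mu(T)$. Increase $\sigma$ from zero, allocating $\sigma s_j$ to every unfrozen node $j\ne o$. Freeze a node as soon as it belongs to a tight set. Let $b$ be the final allocation.

The allocation at parameter $\sigma$ is $b_j^\sigma=\min\{b_j,\sigma s_j\}$, and $b^\sigma(T)\le\mu(T)$ for all $T\subseteq\mathcal V\setminus\{o\}$. By (A1) and max-flow min-cut, an acyclic flow from $o$ delivers $b$. The same inequalities show, for every $U\ni o$, that

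$$\mu(U)+\sigma s(U)\ \ge\ \sigma s_o+\sum_{j\ne o}\min\{b_j,\sigma s_j\}.\tag{9}$$

Cut capacity is submodular, so a union of tight sets is tight. The set of nodes frozen at parameter $\sigma$ is therefore tight, and its complement attains equality in (9).

The right side of (9) is also the minimum of $\mu(U)+\sigma s(U)$ over $U\ni o$ in the star. Thus (3) holds in the star exactly when it holds in $\mathcal G$. Nodes with $b_j=0$ have $s_j=0$ and can be dropped.

By Lemma 1, (3) holds in $\mathcal G$ at the rates $\lambda_{\rm cut}r_a$. Apply Theorem 1 to the star, and divide the flow by $\gamma$ or $e$. ∎

### G. Proof of Theorem 5

*Achievable rates.* The tasks of index at least $j$ have total work at most $4M^{-j}=s_j$.

Consider a cut of Star with $o\in U$. If $1\in U$, node 1 runs the whole chain. Otherwise some number $m\ge1$ of leaves lie outside $U$, and $\mu(U)=m+1$. Let packets cross the cut in both directions at size $m+1$, with node 1 running the tasks of index at most $m$. If $m<N$, then $U$ contains a leaf $j\le m+1$, which can run all remaining tasks. Hence $\lambda_{\rm cut}\ge1$. The same construction works for the reducing chain, whose packets return at size 1.

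In Line, send each packet to node 1 and back, running both tasks of index $j$ at node $j$. All loads are within capacity, so $\lambda^*\ge1$.

*Upper bounds.* Call a packet *exceptional* if it runs a task of index $j$ at a node $i>j$. Such a task needs work at least $M^{1-i}$. Each node thus serves exceptional packets in this way at rate at most $4C/M$, and their total rate is at most $4C/N$.

Price each link equally in both directions. In Star, the link to $j$ has price $1/j$. In Line, the link of capacity $j+1$ has price $1/j-1/(j+1)$ for $j<N$, and price $1/N$ for $j=N$. In both networks, node $i$ is at distance $1/i$ from $o$, and the total priced link capacity is $2c(H_N+1)$.

Take a non-exceptional packet on an orchestrated route. Split each half of the chain into maximal runs of consecutive tasks executed at one node. A run between sizes $u>v$ contains a task of index $v$, so its node satisfies $i\le v$. Traveling from $o$ to this run and back costs at least

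$$\frac{u+v}{v}\ \ge\ \gamma\ln\frac uv.$$

The inequality holds because $x+1-\gamma\ln x$ has its minimum, zero, at $x=\gamma$.

The packet must visit $o$ between consecutive runs, except between the two halves. There it may stay at node 1, saving a price of 2. In each half the logarithms sum to $\ln(N+1)$, so the packet pays at least $2\gamma\ln(N+1)-2$. Dividing the priced capacity by this amount and adding the exceptional rate gives (6).

For the reducing chain in Star, take $c=C=1$ and price only the links leaving $o$. The priced capacity is $H_N+1$. A run now costs at least $u/v\ge e\ln(u/v)$, so each non-exceptional packet pays at least $e\ln(N+1)$. The last bound follows. ∎
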